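\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\FP}{\mathbb{P}_{\mathrm{FP}}}
\newcommand{\FN}{\mathbb{P}_{\mathrm{FN}}}
\newcommand{\Q}{\mathcal{Q}_\beta}

\title{A Staircase Proof for Algorithmic Insurance Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:} The insurer of a binary classifier can make coverage conditional on the decision threshold that minimizes the conditional value-at-risk (CVaR) of the losses. The main theorem of Bertsimas and Orfanoudaki states that this threshold is unique, belongs to a saddle point, and is the usual cost-sensitive threshold for suitable worst-case costs. Their proof rests on strict convexity and on Sion's minimax theorem.
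\textbf{Methodology/results:} We derive the full theorem from the intermediate value theorem. Two distinct scenario losses cross at most once, so the worst-case scenario weights trace a finite staircase as the threshold rises. The saddle point is where this staircase meets the calibration curve. The proof takes no derivative and uses no convexity of the losses, no compactness argument, and no minimax or separation theorem. It also expresses the threshold as the median of a finite list.
\textbf{Managerial implications:} The levels of the staircase depend only on the costs and the risk level. An insurer can tabulate them once and reuse them for every classifier exposed to the same scenarios.
\end{abstract}

\section{Introduction}\label{sec:intro}

A mammography classifier tuned for accuracy can carry about four times the tail risk of the same classifier tuned for liability. This finding, from the case study of \citet{BO}, supports their proposal for \textit{algorithmic insurance}, in which the policy prescribes the threshold with the smallest CVaR. Their contracts and risk penalties are built on one result, the Threshold Characterization theorem (their Theorem~1), which identifies that threshold.\footnote{We refer throughout to the revised version of their paper. Its only other theorem, a decomposition of insurance value, is an accounting identity obtained by adding and subtracting one term.}

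The difficulty in the theorem is a circularity. Given weights on the cost scenarios, the best threshold follows from a textbook rule. Given a threshold, the worst weights follow from sorting the scenarios. The theorem asks for a threshold and weights that answer each other, and alternating between the two rules can cycle forever (Remark~\ref{rem:example}). \citet{BO} obtain such a pair from the minimax theorem of \citet{Sion}.

We construct the pair directly. A classifier makes only two kinds of error, so the ranking of the scenarios depends on a single number, the ratio of the two error rates. That ratio increases with the threshold. We can therefore follow the worst-case weights from threshold $0$ to threshold $1$ and stop when the textbook rule is met.

\subsection{Organization and Summary of Contributions}

The theorem is due to \citet{BO}. We contribute a proof and draw two consequences from it.
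\begin{itemize}
\item We prove every assertion of the theorem: uniqueness, interiority, the saddle point, the cost-share equation, and both closed forms. Tied losses and fractional tail sizes need no separate treatment, and no result of their paper is assumed.
\item We write the optimal threshold as a median of numbers that can be computed without knowing the optimal weights.
\item We read the quadratic penalty for a misplaced threshold off the last line of the argument.
\end{itemize}

Section~\ref{sec:setting} discusses earlier work and fixes the model. Section~\ref{sec:threshold} states the results, and Section~\ref{sec:discussion} considers their use and their limits. The Electronic Companion holds the proofs, with the complete proof of the theorem in Section~\ref{ec:main}.

\section{Problem Setting}\label{sec:setting}

We first compare our argument with the available ones (Section~\ref{sec:lit}) and then state the assumptions (Section~\ref{sec:assumptions}).

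\subsection{Literature Review}\label{sec:lit}

The only published proof of the theorem that we know is that of \citet{BO}. It integrates the error rates in closed form, differentiates the scenario losses twice, deduces that they and their CVaR are strictly convex, and applies Sion's theorem. The explicit integration is easy to remove, but the existence of the weights then still rests on the minimax theorem. Elementary proofs of minimax theorems are available \citep{Nikaido,Komiya,Calder}, and each is by itself longer than the proof given here.

Two standard arguments could replace Sion's theorem in this model. One takes a minimizer of the CVaR, examines the one-sided derivatives of a maximum there \citep{Danskin}, and mixes two active weight vectors. The other takes weights that maximize the best attainable loss, perturbs them along a segment, and passes to a limit of best responses \citep[Chapter~VI]{ET}. Both obtain an optimizer from compactness and then need a variational step to show that it is part of a saddle point. Our proof has neither stage. The threshold and the weights appear together, and the existence of a minimizer is a conclusion.

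In cost-sensitive learning, the best threshold for known costs is classical \citep{Elkan}, and Step~3 of our proof is the usual verification of that rule. The closest work on uncertain costs is by \citet{WT}. They show by local perturbation that a minimax classifier for finitely many cost matrices lies at the minimum of one cost curve or at a crossing of curves. These two cases correspond to the two kinds of segment in our staircase. They allow a pair of curves to cross repeatedly and do not construct saddle weights. \citet{BO} show by differentiation that two distinct scenario losses meet at most twice (their lemma on finitely many tail sets), but do not use this in proving the theorem.

The devices we combine are also classical. Sweeping a linear objective through its finitely many optimal vertices is parametric linear programming \citep{GS}. Filling the jumps of a monotone step function gives what \citet[Section~24]{Rock} calls a complete non-decreasing curve, and intersecting it with a continuous curve is the one-dimensional picture behind the theorem of \citet{Kakutani}. Median formulas for piecewise smooth convex problems appear in \citet{LO}, and Corollary~\ref{cor:median} is of their type. Our contribution is to observe that the single crossing of scenario losses reduces the whole theorem to this picture.

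\subsection{Model Scope and Assumptions}\label{sec:assumptions}

An instance has a label $Y\in\{0,1\}$ and a score that is uniform on $[0,1]$. It is flagged when its score is at least $\tau$. The \textit{calibration map} $P(x)$ is the probability that $Y=1$ given the score $x$.

\begin{assumption}\label{as:P}
The map $P$ is continuous and strictly increasing on $[0,1]$, with $P(0)=0$ and $P(1)=1$.
\end{assumption}

This is the full generality that \citet{BO} claim for the theorem in their remark on scope. The probabilities of a false positive and of a false negative are
\begin{equation}\label{eq:rates}
\FP(\tau)=\int_\tau^1\bigl(1-P(x)\bigr)\,dx,\qquad \FN(\tau)=\int_0^\tau P(x)\,dx .
\end{equation}
There are $J$ equally likely scenarios. Scenario $j$ has costs $K_j>0$ and $L_j>0$ for the two errors, summed over instances, and its loss is
\[
S_j(\tau)=K_j\,\FP(\tau)+L_j\,\FN(\tau).
\]
Fix a risk level $\beta\in(0,1)$ and put $m=(1-\beta)J$, which need not be an integer. Let
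\[
\Q=\Bigl\{q\in\mathbb{R}^J:\ 0\le q_j\le 1/m,\ \textstyle\sum_j q_j=1\Bigr\}.
\]
For $q\in\Q$, write $K_q$, $L_q$ and $S_q$ for the $q$-weighted averages of the $K_j$, $L_j$ and $S_j$, and define the \textit{cost share}
\[
p_q=\frac{K_q}{K_q+L_q}\in(0,1).
\]
As in \citet{BO}, the objective is
\begin{equation}\label{eq:cvar}
\Psi(\tau):=\mathrm{CVaR}_\beta(S(\tau))=\max_{q\in\Q}S_q(\tau).
\end{equation}
We call $q$ \textit{worst-case at $\tau$} if it attains this maximum. One such vector is obtained by ranking the scenarios from largest to smallest loss, with ties in any order, and giving weight $1/m$ to the first $\lfloor m\rfloor$ and the remaining weight to the next. These \textit{greedy weights} depend only on the ranking. For completeness, Lemma~\ref{lem:greedy} checks this standard description against the definition of CVaR in \citet{RU}.

\section{Risk-Aware Thresholds from a Single Crossing}\label{sec:threshold}

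Section~\ref{sec:main} states the theorem and explains the proof. Sections~\ref{sec:median} and~\ref{sec:penalty} give its two consequences.

\subsection{Threshold Characterization under Conditional Value-at-Risk}\label{sec:main}

The closed forms concern the \textit{trigonometric model} of \citet{BO}. For $\alpha\in(0,1)$ and $k\in(0,\pi/2]$, and after collecting constants, it reads
\begin{equation}\label{eq:trig}
P(x)=
\begin{cases}
(1-\alpha)\Bigl[1+\dfrac{\sin(kx/\alpha-k)}{\sin k}\Bigr], & x\le\alpha,\\[10pt]
1+\dfrac{\alpha}{k}\arcsin\Bigl(\dfrac{(x-1)\sin k}{1-\alpha}\Bigr), & x>\alpha.
\end{cases}
\end{equation}

\begin{theorem}[Threshold Characterization; Bertsimas and Orfanoudaki]\label{thm:main}
Under Assumption~\ref{as:P}, the function $\Psi$ has exactly one minimizer $\tau^*$ on $[0,1]$, and $0<\tau^*<1$. For some $q^*\in\Q$, the pair $(\tau^*,q^*)$ is a saddle point,
\begin{equation}\label{eq:saddle}
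S_q(\tau^*)\le S_{q^*}(\tau^*)\le S_{q^*}(\tau)\qquad\text{for all }q\in\Q,\ \tau\in[0,1],
\end{equation}
and
\begin{equation}\label{eq:share}
P(\tau^*)=\frac{K_{q^*}}{K_{q^*}+L_{q^*}}=:p^*.
\end{equation}
The trigonometric model satisfies Assumption~\ref{as:P}, and in that model:
\begin{enumerate}
\item if $p^*\le1-\alpha$, then $\tau^*=\alpha+\dfrac{\alpha}{k}\arcsin\Bigl(\bigl(\tfrac{p^*}{1-\alpha}-1\bigr)\sin k\Bigr)\le\alpha$;
\item if $p^*>1-\alpha$, then $\tau^*=1-(1-\alpha)\dfrac{\sin\bigl(\frac{k}{\alpha}(1-p^*)\bigr)}{\sin k}>\alpha$.
\end{enumerate}
\end{theorem}

The proof can be drawn in the unit square. The thresholds at which two distinct scenario losses meet cut $[0,1]$ into finitely many intervals, with endpoints $0=b_0<\dots<b_n=1$. On the $i$-th interval a single greedy vector $q^i$ is worst-case. Draw a horizontal segment at height $p_{q^i}$ over that interval, and join consecutive segments vertically by mixing $q^i$ with $q^{i+1}$. The resulting staircase starts above the graph of $P$ and ends below it, so the two meet. At the meeting point the weights are worst-case for the threshold because the point is on the staircase. The threshold is best for the weights because the point is on the graph of $P$.

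\begin{remark}[The Role of the Vertical Segments]\label{rem:example}
Take $P(x)=x$, $J=2$ and $\beta=1/2$, so that $\Psi=\max\{S_1,S_2\}$. Let $(K_1,L_1)=(2,1)$ and $(K_2,L_2)=(1,5)$. Scenario~1 has the larger loss below $b_1=1/3$ and calls for the threshold $2/3$. Scenario~2 has the larger loss above $1/3$ and calls for the threshold $1/6$. Recalibrating to the current worst scenario thus alternates between $2/3$ and $1/6$ forever. The staircase meets the graph of $P$ on its vertical segment, at $\tau^*=1/3$ with $q^*=(1/2,1/2)$.
\end{remark}

\subsection{A Median Formula for the Threshold}\label{sec:median}

Equation~\eqref{eq:share} describes $\tau^*$ through weights that themselves depend on $\tau^*$. The staircase removes this dependence. Let $t_i=P^{-1}(p_{q^i})$, the best threshold against $q^i$. In the trigonometric model, $t_i$ is given by the closed forms of Theorem~\ref{thm:main} with $p_{q^i}$ for $p^*$.

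\begin{corollary}[Median Formula]\label{cor:median}
The vectors $q^1,\dots,q^n$ do not depend on $P$, and $n\le J(J-1)/2+1$. Moreover, $t_1\ge\dots\ge t_n$ and
\[
\tau^*=\operatorname{median}\,(b_1,\dots,b_{n-1},t_1,\dots,t_n).
\]
\end{corollary}

The optimal threshold is therefore either the textbook threshold for one set of greedy weights or a point at which two scenarios exchange places. In Remark~\ref{rem:example} it is the median of $1/3$, $2/3$ and $1/6$.

\subsection{The Cost of a Misplaced Threshold}\label{sec:penalty}

The identity that proves uniqueness also measures the excess risk of any other threshold.

\begin{corollary}[Risk Penalty]\label{cor:penalty}
Let $\tau\in[0,1]$ and $c\ge0$. If $|P(x)-P(\tau^*)|\ge c\,|x-\tau^*|$ for all $x$ between $\tau^*$ and $\tau$, then
\[
\Psi(\tau)-\Psi(\tau^*)\ \ge\ \frac{c}{2}\,(K_{q^*}+L_{q^*})\,(\tau-\tau^*)^2 .
\]
\end{corollary}

Taking for $\tau$ the threshold that maximizes accuracy, or the one that minimizes expected loss, recovers the quadratic lower bounds of \citet{BO}.

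\section{Discussion}\label{sec:discussion}

\subsection{Managerial Implications}

The construction separates the insurer's data from the provider's. The costs and the risk level fix the heights of the staircase. The classifier fixes the positions of the steps and the curve that crosses them. When a model drifts or is retrained, the table of heights remains valid. Remark~\ref{rem:example} also carries a warning: repeatedly tuning a classifier to its current worst scenarios need not approach the threshold that the contract prescribes.

\subsection{Limitations and Future Research Directions}

Like the theorem, our proof concerns finitely many scenarios and two kinds of error. It applies when $\Q$ is replaced by any polytope of probability vectors, since one can rank the vertices in place of the scenarios and select the first. With a continuum of scenarios the staircase need not be finite. With three or more kinds of error the ranking no longer depends on one ratio, and a general minimax theorem remains the natural tool. We also make no claim of speed: listing all the steps can take longer than the bisection algorithm of \citet{BO}.

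\subsection{Conclusions}

The CVaR-optimal threshold is the point at which the calibration curve crosses the staircase of worst-case cost shares. Sorting produces the staircase, the intermediate value theorem produces the crossing, and one integral shows that the crossing is the unique optimum.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\renewcommand{\theequation}{EC.\arabic{equation}}
\renewcommand{\thelemma}{EC.\arabic{lemma}}

\begin{center}{\Large\bfseries Electronic Companion}\end{center}

\noindent Section~\ref{ec:supp} verifies the standard description of CVaR used in Section~\ref{sec:assumptions}. Section~\ref{ec:proofs} proves the theorem and the two corollaries.

\section{Supplementary Structural Results}\label{ec:supp}

\begin{lemma}[Greedy Weights]\label{lem:greedy}
For $z\in\mathbb{R}^J$,
\[
\mathrm{CVaR}_\beta(z):=\min_{\nu\in\mathbb{R}}\Bigl\{\nu+\frac1m\sum_j(z_j-\nu)^+\Bigr\}=\max_{q\in\Q}\sum_jq_jz_j ,
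\]
and the greedy weights of any non-increasing ranking of $z$ attain the maximum. Every maximizer gives weight $1/m$ to the entries above $\mathrm{VaR}_\beta(z)$, the $(\lfloor m\rfloor+1)$-th largest entry, and weight $0$ to those below it.
\end{lemma}

\begin{proof}
For all $q\in\Q$ and $\nu\in\mathbb{R}$,
\[
\sum_jq_jz_j=\nu+\sum_jq_j(z_j-\nu)\le\nu+\frac1m\sum_j(z_j-\nu)^+ .
\]
Equality holds exactly when $q_j=1/m$ for $z_j>\nu$ and $q_j=0$ for $z_j<\nu$. Greedy weights meet this condition with $\nu=\mathrm{VaR}_\beta(z)$. Hence they and this $\nu$ are optimal, and every maximizer meets the same condition.
\end{proof}

\section{Proofs}\label{ec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ec:main}

\begin{proof}
\textit{Step 1: The staircase.} On $(0,1)$ both error rates are positive, $\FN$ strictly increases and $\FP$ strictly decreases. So $R=\FN/\FP$ strictly increases. Since
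\begin{equation}\label{eq:lines}
S_j(\tau)=\FP(\tau)\,\bigl[K_j+L_jR(\tau)\bigr],
\end{equation}
two scenario losses are either identical or meet at most once in $(0,1)$. List these meeting points, together with $0$ and $1$, as $0=b_0<\dots<b_n=1$. The losses are continuous, so one ranking is valid throughout each closed interval $[b_{i-1},b_i]$. Its greedy weights $q^i$ are worst-case on that whole interval. Join the points
\[
(b_0,q^1),\ (b_1,q^1),\ (b_1,q^2),\ (b_2,q^2),\ \dots,\ (b_{n-1},q^n),\ (b_n,q^n)
\]
in this order by straight segments in $[0,1]\times\Q$. At every point $(\tau,q)$ of this path, $q$ is worst-case at $\tau$. Indeed, either $q=q^i$ and $\tau\in[b_{i-1},b_i]$, or $\tau=b_i$ and $q$ is a mixture of $q^i$ and $q^{i+1}$, both of which maximize the linear function $q\mapsto S_q(b_i)$.

\medskip\noindent
\textit{Step 2: The crossing.} The function $P(\tau)-p_q$ is continuous along the path. It equals $-p_{q^1}<0$ at the start and $1-p_{q^n}>0$ at the end, so it vanishes at some point $(\tau^*,q^*)$ of the path. This is~\eqref{eq:share}, and $0<p^*<1$ gives $0<\tau^*<1$.

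\medskip\noindent
\textit{Step 3: Optimality.} For $\tau\ne\tau^*$, Equations~\eqref{eq:rates} and~\eqref{eq:share} give
\begin{equation}\label{eq:gap}
S_{q^*}(\tau)-S_{q^*}(\tau^*)
=\int_{\tau^*}^{\tau}\bigl[L_{q^*}P(x)-K_{q^*}(1-P(x))\bigr]dx
=(K_{q^*}+L_{q^*})\int_{\tau^*}^{\tau}\bigl[P(x)-P(\tau^*)\bigr]dx .
\end{equation}
This is positive on either side of $\tau^*$ because $P$ strictly increases. As $q^*$ is worst-case at $\tau^*$, for all $\tau\ne\tau^*$ and $q\in\Q$ we obtain
\begin{equation}\label{eq:chain}
\Psi(\tau)\ \ge\ S_{q^*}(\tau)\ >\ S_{q^*}(\tau^*)\ =\ \Psi(\tau^*)\ \ge\ S_q(\tau^*).
\end{equation}
Thus $\tau^*$ is the unique minimizer of $\Psi$, and~\eqref{eq:saddle} holds.

\medskip\noindent
\textit{Step 4: The trigonometric model.} In~\eqref{eq:trig}, the angle $kx/\alpha-k$ on $[0,\alpha]$ and the arcsine on $[\alpha,1]$ each rise continuously and strictly from $-k\ge-\pi/2$ to $0$. The first branch therefore rises from $0$ to $1-\alpha$, and the second from $1-\alpha$ to $1$. Hence Assumption~\ref{as:P} holds, and $\tau^*\le\alpha$ exactly when $p^*\le1-\alpha$. On the two branches, $P(\tau^*)=p^*$ reads
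\[
\sin\Bigl(\frac{k\tau^*}{\alpha}-k\Bigr)=\Bigl(\frac{p^*}{1-\alpha}-1\Bigr)\sin k
\qquad\text{and}\qquad
\arcsin\Bigl(\frac{(\tau^*-1)\sin k}{1-\alpha}\Bigr)=-\frac{k}{\alpha}(1-p^*),
\]
respectively. Taking the arcsine of the first equation, whose angle lies in $[-\pi/2,0]$, gives case~1. Taking the sine of the second gives case~2.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:median}}

\begin{proof}
The ratio $R$ is an increasing bijection from $(0,1)$ onto $(0,\infty)$. By~\eqref{eq:lines}, the successive rankings are those of the lines $r\mapsto K_j+L_jr$ as $r$ runs through $(0,\infty)$, with identical lines ordered by index. They do not involve $P$. Each pair of scenarios contributes at most one $b_i$, which gives the bound on $n$.

For $i<n$, put $\Delta K=K_{q^{i+1}}-K_{q^i}$ and $\Delta L=L_{q^{i+1}}-L_{q^i}$. By Step~1, the quantity $\Delta K+R(\tau)\Delta L$ is zero at $b_i$ and non-negative on $(b_i,b_{i+1})$. Hence $\Delta L\ge0$ and $\Delta K=-R(b_i)\Delta L\le0$. So $p_q$ never increases along the path, and $t_1\ge\dots\ge t_n$.

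It remains to show that, of the $2n-1$ listed numbers, $n$ are at most $\tau^*$ and $n$ are at least $\tau^*$. The crossing lies on one of the two kinds of segment, so for some $i$ either $b_{i-1}\le\tau^*=t_i\le b_i$, or $i<n$ and $t_{i+1}\le\tau^*=b_i\le t_i$. In both cases the $n$ numbers $t_1,\dots,t_i,b_i,\dots,b_{n-1}$ are at least $\tau^*$, and one of them equals $\tau^*$. The remaining $n-1$ numbers $b_1,\dots,b_{i-1},t_{i+1},\dots,t_n$ are at most $\tau^*$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:penalty}}

\begin{proof}
By~\eqref{eq:chain}, the difference $\Psi(\tau)-\Psi(\tau^*)$ is at least the quantity in~\eqref{eq:gap}. The last integral there equals the integral of $|P(x)-P(\tau^*)|$ over the interval between $\tau^*$ and $\tau$, which is at least $c\,(\tau-\tau^*)^2/2$.
\end{proof}

\end{document}
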